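# Converse Barrier Certificates and Undecidability for Simultaneous Stochastic Reach-Avoid Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known converse barrier theorems for stochastic discrete-time systems certify that each state of a compact initial set reaches a target safely with high probability. We ask for the probability that *all* of these states do so under the *same* disturbance realization. For continuous dynamics and open safe and target sets, we give a barrier-like condition with one extra scalar variable that is sufficient for this simultaneous specification, and necessary under a strict probability margin. We then separate the two specifications. Consider scalar polynomial systems with additive uniform noise and rational data, where the safe and initial sets are bounded intervals and the target is a finite union of open intervals. For these systems, the worst-case reach-avoid probability and a suitable discount factor are computable. However, it is undecidable whether the simultaneous probability is 0 or 1, even when each initial state succeeds almost surely. The hard instances keep their answers under small $C^2$ perturbations of the dynamics.

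## I. Introduction

A reach-avoid specification asks a system to enter a target set without first leaving a safe set. For stochastic systems, barrier certificates reduce lower bounds on the probability of this event to one-step functional inequalities. Converse theorems show that such certificates exist whenever the specification holds with a margin.

Xue [2] proved a converse theorem for a single initial state. Xue and Ong [1] extended it to a compact initial set $\mathcal X_0$ by showing that one discount factor serves the whole set. Writing $\tau(x,\pi)$ for the reach-avoid time from $x$ under the disturbance realization $\pi$, their *uniform* specification is

$$\forall x\in\mathcal X_0:\quad \mathbb P_\pi\big(\tau(x,\pi)<\infty\big)\ge\epsilon. \tag{1}$$

Their proof begins by fixing $\pi$ and varying $x$. This suggests moving the quantifier inside the probability:

$$\mathbb P_\pi\big(\forall x\in\mathcal X_0:\ \tau(x,\pi)<\infty\big)\ge\epsilon. \tag{2}$$

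We call (2) the *simultaneous* specification. It is the relevant one when $\mathcal X_0$ is occupied by many agents exposed to a common disturbance. It also covers an uncertain initial state that is correlated with the disturbances, which (1) does not. Does (2) have a converse barrier theorem, and can its discount factor be determined from the system?

We show that the answer is yes to the first question and no to the second. The negative answer may be unexpected, since additive noise erases the low-order digits of a state and usually prevents unbounded computation. A common disturbance, however, only translates a *set* of states and preserves its shape. We use this shape as an unbounded memory.

The contributions are as follows.

1. Under the regularity assumptions of [1], we give a barrier-like condition on $\mathbb R^n\times[0,1]$ that is sufficient for (2), and necessary under a strict margin. The certificate can be taken continuous, and polynomial if the computational domain is compact (Theorem 2).
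2. For scalar polynomial systems with additive uniform noise and rational interval data, we show that the optimal threshold in (1) and a corresponding discount factor are computable (Theorem 3).
3. In the same class, with targets that are finite unions of intervals, we show that distinguishing probability 0 from probability 1 in (2) is undecidable. The reduction is stable under small $C^2$ perturbations (Theorem 4). Consequently, the discount factor for (2) has no computable bound (Corollary 1).

### Related Work

Barrier and supermartingale methods for stochastic verification include [4], [5], and several reach-avoid conditions are compared in [6]. After [1], [2], continuous and polynomial converse certificates for (1) were obtained in [3] for uniformly absolutely continuous transition kernels. These works concern the law of one trajectory. Driving all states with a common input is a classical idea in exact sampling [7] and ensemble control [8], but we know of no converse barrier theorem for (2).

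**From Single Trajectories to Sets.** Noise limits the computational power of a trajectory [9]. In particular, Braverman, Grigo and Rojas [10] proved that uniform noise of almost every amplitude makes the ergodic measures of a computable system on a compact domain computable. In the other direction, robust undecidability or non-computability is known for timed and hybrid automata [11] and for basins of attraction of deterministic systems [12]. Reachability probabilities are inapproximable for stochastic hybrid systems with several continuous variables and random delays [13]. Theorem 4 uses one bounded state variable, one polynomial map and no discrete modes, and the state receives uniform noise at every step.

We borrow several standard ideas. The extra variable in our certificate is an arithmetic code [14] of the disturbances. Theorem 3 uses the two-sided approximation scheme for decisive systems (see [13]) and a counting argument similar to one in [10]. Theorem 4 represents stack operations by contraction and expansion, as in [15], and uses the usual bounded distortion estimate [16]. As in undecidability proofs for universality (see [11]), it arranges that some run survives every input that is not a valid computation.

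Throughout, $1_A$ is the indicator of a set $A$. For $A\subseteq\mathbb R$ and $r>0$, we write $A^r=A+[-r,r]$. The $C^2$ norm on a set is the largest of the suprema of $|F|$, $|F'|$ and $|F''|$ on it.

## II. Preliminaries

This section fixes the model, recalls the uniform converse theorem, and states the simultaneous problem.

### A. Stochastic Systems

Consider

$$x_{k+1}=f(x_k,\theta_k),\qquad k\in\mathbb N,$$

where $x_k\in\mathbb R^n$ and the $\theta_k\in\Theta$ are i.i.d. with law $\mathbb P_\theta$. A realization $\pi=(\theta_0,\theta_1,\dots)$ has the product law $\mathbb P_\pi$, and $\phi_x^\pi$ is the resulting trajectory from $x$.

Let $\mathcal X$ be the safe set, $\mathcal X_r\subseteq\mathcal X$ the target, and $\mathcal D=\mathcal X\setminus\mathcal X_r$. Fix a computational domain $\widehat{\mathcal X}\supseteq\mathcal X\cup f(\mathcal X,\Theta)$, possibly $\mathbb R^n$. Define

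$$\tau(x,\pi)=\inf\{k:\ \phi_x^\pi(k)\in\mathcal X_r,\ \phi_x^\pi(j)\in\mathcal X\text{ for all }j\le k\},$$

and put $\mathbb P_{\rm RA}(x)=\mathbb P_\pi(\tau(x,\pi)<\infty)$. We use the conventions $\inf\emptyset=\infty$ and $\gamma^\infty=0$.

**Assumption 1.** The map $f$ is continuous in $x$ and measurable in $\theta$. The sets $\mathcal X$ and $\mathcal X_r$ are open, and $\mathcal X_0\subseteq\mathcal D$ is nonempty and compact.

### B. Uniform Reach-Avoid Verification

Fix $\epsilon\in(0,1)$.

**Theorem 1** ([1]). *Under Assumption 1, if $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$, then there are $\gamma\in(0,1)$ and a bounded function $v$ with*

$$\begin{cases}
v(x)\ge\epsilon,& x\in\mathcal X_0,\\
v(x)\le\gamma\,\mathbb E_\theta[v(f(x,\theta))],& x\in\mathcal D,\\
v(x)\le1,& x\in\mathcal X_r,\\
v(x)\le0,& x\in\widehat{\mathcal X}\setminus\mathcal X.
\end{cases}\tag{3}$$

The function $V_\gamma(x)=\mathbb E_\pi[\gamma^{\tau(x,\pi)}]$ satisfies (3) whenever $V_\gamma\ge\epsilon$ on $\mathcal X_0$, and (3) implies (1) [1], [2].

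### C. Simultaneous Reach-Avoid Verification

Define

$$\mathbb P_{\rm SRA}=\mathbb P_\pi\big(\forall x\in\mathcal X_0:\tau(x,\pi)<\infty\big),\qquad T(\pi)=\sup_{x\in\mathcal X_0}\tau(x,\pi).$$

Measurability is checked in Lemma 1. Specification (2) is $\mathbb P_{\rm SRA}\ge\epsilon$. Different initial states may reach the target at different times.

## III. Converse Certificates for Simultaneous Verification

We first reduce simultaneous success to finite horizons. We then state the barrier-like condition and prove its sufficiency and necessity.

### A. Finiteness of the Common Hitting Time

Let $\mathcal C$ be the Polish space of continuous maps $\mathbb R^n\to\mathbb R^n$ under locally uniform convergence. Its Borel $\sigma$-algebra is generated by evaluations, so $\theta\mapsto f_\theta:=f(\cdot,\theta)$ is measurable.

Let $d$ and $d_r$ be the distances to $\mathbb R^n\setminus\mathcal X$ and $\mathbb R^n\setminus\mathcal X_r$, truncated at 1. For $g=(g_0,\dots,g_{N-1})\in\mathcal C^N$, write $x_{k+1}=g_k(x_k)$ and set

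$$\Delta_N(g)=\min_{x_0\in\mathcal X_0}\ \max_{0\le k\le N}\ \min\{d(x_0),\dots,d(x_{k-1}),d_r(x_k)\}.$$

**Lemma 1.** *Under Assumption 1, $\Delta_N$ is continuous, and $T(\pi)\le N$ if and only if $\Delta_N(f_{\theta_0},\dots,f_{\theta_{N-1}})>0$. Moreover, $T(\pi)<\infty$ if and only if $\tau(x,\pi)<\infty$ for all $x\in\mathcal X_0$.*

*Proof.* The inner maximum is jointly continuous in $(x_0,g)$. For $g_k=f_{\theta_k}$, it is positive exactly when $\tau(x_0,\pi)\le N$. The first two claims follow from compactness of $\mathcal X_0$. For fixed $\pi$, the sets $\{x:\tau(x,\pi)\le N\}$ are open and increase with $N$. If together they cover $\mathcal X_0$, then one of them does. ∎

### B. A Barrier-Like Condition with One Extra Variable

A *coding* consists of measurable cells $\Theta_1,\dots,\Theta_\ell\subseteq\Theta$ and weights $p_i\in(0,1)$ such that $\mathbb P_\theta=\sum_ip_i\nu_i$ for some probability measures $\nu_i$ with $\nu_i(\Theta_i)=1$. Every finite measurable partition gives a coding: discard the null cells, and if only one cell remains, list it twice.

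Put $L_i(s)=p_1+\dots+p_{i-1}+p_is$. Our condition requires, for all $s\in[0,1]$ and all $i$,

$$\begin{cases}
\int_0^1u(t)\,dt\ge\epsilon,\\
v(x,s)\ge u(s),& x\in\mathcal X_0,\\
v(x,L_i(s))\le\gamma\,v(f(x,\theta),s),& x\in\mathcal D,\ \theta\in\Theta_i,\\
v(x,s)\le1,& x\in\mathcal X_r,\\
v(x,s)\le0,& x\in\widehat{\mathcal X}\setminus\mathcal X.
\end{cases}\tag{4}$$

Here $\gamma\in(0,1)$, $u$ is integrable, and $v$ is bounded on $\mathcal X\times[0,1]$. For a fixed coding and discount factor, the constraints are affine in $(u,v)$.

**Lemma 2.** *Under Assumption 1, (4) implies $\mathbb P_{\rm SRA}\ge\mathbb E_\pi[\gamma^T]\ge\epsilon$.*

*Proof.* Generate each $\theta_k$ by drawing an index $i_k$ with probabilities $(p_i)$ and then sampling from $\nu_{i_k}$. The $L_i$ are contractions, so

$$s_k=\lim_{j\to\infty}L_{i_k}\circ\dots\circ L_{i_{k+j}}(0)$$

exists, and $s_k=L_{i_k}(s_{k+1})$. Replacing the argument 0 by an independent uniform variable leaves the limit unchanged and makes every term uniform. Hence $s_0$ is uniform on $[0,1]$.

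Almost surely, $\theta_k\in\Theta_{i_k}$ for all $k$. On this event, every $x\in\mathcal X_0$ satisfies

$$u(s_0)\le\gamma^k\,v(\phi_x^\pi(k),s_k)$$

for all finite $k$ up to and including the first exit time from $\mathcal D$. If the exit is into $\mathcal X_r$, this gives $u(s_0)\le\gamma^{\tau(x,\pi)}$. If the exit is unsafe or never occurs, it gives $u(s_0)\le0$. Thus $u(s_0)\le\gamma^T$ almost surely. Take expectations. ∎

### C. Necessity of the Condition

**Theorem 2 (Simultaneous Converse Certificate).** *Under Assumption 1, (4) implies $\mathbb P_{\rm SRA}\ge\epsilon$. Conversely, if $\mathbb P_{\rm SRA}>\epsilon$, then (4) holds for some coding, some $\gamma\in(0,1)$, and continuous $u,v$. If $\widehat{\mathcal X}$ is compact, $u$ and $v$ can be chosen to be polynomials.*

*Proof.* Sufficiency is Lemma 2. Suppose $\mathbb P_{\rm SRA}>\epsilon$.

*The coding.* By Lemma 1 and tightness of the law of $f_\theta$, there are $N$, $\beta>0$ and a compact $\mathcal K\subseteq\mathcal C$ such that

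$$\mathbb P_\pi\big(\Delta_N(f_{\theta_0},\dots,f_{\theta_{N-1}})>2\beta,\ f_{\theta_k}\in\mathcal K\text{ for }k<N\big)>\epsilon.$$

By uniform continuity, partition $\mathcal K$ into finitely many Borel sets, with closures $\mathcal K_i$, so that $\Delta_N$ varies by at most $\beta$ on each product of $N$ such closures. Their preimages in $\Theta$, together with the remainder cell $\{\theta:f_\theta\notin\mathcal K\}$, give a coding.

Call a word $(i_0,\dots,i_{N-1})$ *good* if it avoids the remainder cell and $\Delta_N\ge\beta$ on $\prod_k\mathcal K_{i_k}$. The weights $\prod_kp_{i_k}$ of the good words sum to more than $\epsilon$.

*The certificate.* For $\zeta\in(0,1/2)$, put

$$a=\min\{1,d/\beta\},\quad a_r=\min\{1,d_r/\beta\},\quad \chi(s)=\min\{1,s/\zeta,(1-s)/\zeta\}.$$

Define

$$(\mathcal Bv)(x,L_i(s))=\max\Big\{a_r(x),\ \gamma\,a(x)\chi(s)\min_{g\in\mathcal K_i}v(g(x),s)\Big\},$$

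omitting the second entry for the remainder cell. Since $\chi(0)=\chi(1)=0$, the definitions agree where the intervals $L_i([0,1])$ meet. Thus $\mathcal B$ is a monotone operator on continuous $[0,1]$-valued functions.

Let $v_0=a_r$, $v_{j+1}=\mathcal Bv_j$, and $v=v_N$. From $v_0\le v_1$ we get $v\le\mathcal Bv$. As $a_r=0$ on $\mathcal D$ and $a=a_r=0$ outside $\mathcal X$, the last three lines of (4) hold. The second holds for the continuous function $u(s)=\min_{x\in\mathcal X_0}v(x,s)\ge0$.

Take a good word and numbers $s_k=L_{i_k}(s_{k+1})$, $k<N$, with $s_1,\dots,s_N\in[\zeta,1-\zeta]$. Starting from $x_0\in\mathcal X_0$, successively choose minimizers $g_k\in\mathcal K_{i_k}$ in the definition of $\mathcal B$, and put $x_{k+1}=g_k(x_k)$. Then

$$v_{N-k}(x_k,s_k)=\max\{a_r(x_k),\ \gamma\,a(x_k)\,v_{N-k-1}(x_{k+1},s_{k+1})\}.$$

Since $\Delta_N(g)\ge\beta$, there is $k\le N$ with $a_r(x_k)=1$ and $a(x_j)=1$ for $j<k$. Hence $u(s_0)\ge\gamma^N$. As $\zeta\to0$, the measure of these points $s_0$ tends to the total weight of the good words. Therefore $\int_0^1u>\epsilon$ for $\zeta$ small and $\gamma$ close to 1.

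*Polynomials.* We use a constant shift, as in [3]. Choose $c>0$ with $\int_0^1u>\epsilon+3c$. Approximate $v-c$ on $\widehat{\mathcal X}\times[0,1]$ by a polynomial to within $(1-\gamma)c/4$, and $u-2c$ on $[0,1]$ to within $c/4$. The shift creates slack $(1-\gamma)c$ in the third line of (4) and slack at least $c$ in the others. Thus the polynomials satisfy (4). ∎

**Remark 1.** If a bounded measurable $v$ satisfies (4), then $\int_0^1v(x,s)\,ds$ satisfies (3). For the one-step inequality, integrate the third line of (4) against $p_i\,ds\,\nu_i(d\theta)$ and sum over $i$. A simultaneous certificate is thus a uniform certificate decomposed along one scalar variable.

## IV. Computability for Scalar Systems

We now show that, despite the similarity of (3) and (4), only the first has a computable discount factor. A *scalar instance* consists of a system

$$x_{k+1}=F(x_k)+\theta_k,\qquad F\in\mathbb Q[x],\qquad\theta_k\text{ uniform on }[0,1],$$

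a bounded open interval $\mathcal X$, a finite union of open intervals $\mathcal X_r\subseteq\mathcal X$, and a compact interval $\mathcal X_0\subseteq\mathcal D$, all with rational endpoints. We use Tarski's theorem that the first-order theory of the real field has effective quantifier elimination [17].

### A. Computability of the Uniform Probability

Call $U\subseteq\mathbb R$ a *trap* if it is a union of open intervals of length one, is disjoint from $\mathcal X_r$, and contains $(F(x),F(x)+1)$ for every $x\in U\cap\mathcal X$. Clearly $\mathbb P_{\rm RA}=0$ on a trap. Unions of traps are traps, so there is a largest trap $U^*$.

Put $h(y)=\int_y^{y+1}\mathbb P_{\rm RA}(x)\,dx$. Then $h$ is continuous, and $\mathbb P_{\rm RA}=h\circ F$ on $\mathcal D$.

**Lemma 3.** *The set $U^*$ is a finite union of intervals whose finite endpoints are algebraic, and it can be computed from the instance. If $h(y)=0$, then $(y,y+1)\subseteq U^*$.*

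*Proof.* The set $U^*$ contains both components of $\mathbb R\setminus\overline{\mathcal X}$, and each of its components has length at least one. So it has at most $\operatorname{length}(\mathcal X)+2$ components. For a union of that many intervals, being a trap is a first-order property of the endpoints. Thus "$x$ lies in such a trap" is a first-order definition of $U^*$, and quantifier elimination applies.

Let $U=\bigcup_{h(y)=0}(y,y+1)$. Then $\mathbb P_{\rm RA}=0$ almost everywhere on $U$, so $U$ misses the open set $\mathcal X_r$. On the open set $U\cap\mathcal X$, the continuous function $h\circ F$ vanishes almost everywhere, hence everywhere. So $U$ is a trap. ∎

**Theorem 3 (Uniform Verification Is Computable).** *Given a scalar instance and a rational $\zeta\in(0,1)$, one can compute $\min_{\mathcal X_0}\mathbb P_{\rm RA}$ to within $\zeta$, and a rational $\gamma\in(0,1)$ with $V_\gamma\ge\mathbb P_{\rm RA}-\zeta$ on $\mathcal X_0$.*

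*Proof.* Set $h_0=0$, $r_0=1$, and

$$h_{N+1}(y)=\int_y^{y+1}\big(1_{\mathcal X_r}+1_{\mathcal D}\,h_N\circ F\big),\qquad r_{N+1}(y)=\int_y^{y+1}1_{\mathcal D\setminus U^*}\,r_N\circ F.$$

These functions are 1-Lipschitz, and they are computable by Lemma 3. If $x_1$ is uniform on $(y,y+1)$, then $h_N(y)$ is the probability of success by time $N$, and $r_N(y)$ is the probability that $x_1,\dots,x_N\in\mathcal D\setminus U^*$. Hence $r_N$ is nonincreasing in $N$, $h_N\uparrow h$, and

$$h_N\le h\le h_N+r_N\le1.$$

For each $y$, some $r_N(y)$ is less than 1. Indeed, if $h(y)=0$, then $r_1(y)=0$ by Lemma 3, and otherwise some $h_N(y)$ is positive. On the compact set $J=F(\overline{\mathcal X})$, a single $N_0$ therefore gives $\max_Jr_{N_0}<1$. The Markov property yields $\max_Jr_{kN_0}\le(\max_Jr_{N_0})^k\to0$.

Search for $N$ with $\max_Jr_N<\zeta/2$. Compute $\min_{\mathcal X_0}h_N\circ F$ to within $\zeta/2$, and choose $\gamma$ with $\gamma^N\ge1-\zeta/2$. The last claim follows from $V_\gamma\ge\gamma^N\,h_N\circ F$ on $\mathcal X_0$. ∎

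### B. Encoding a Correspondence Problem

An instance of the modified Post correspondence problem (MPCP) is a finite list of pairs $(\omega_i^1,\omega_i^2)$, $i=0,1,\dots$, of nonempty binary words. It is *solvable* if

$$\omega^1_{i_k}\cdots\omega^1_{i_1}\omega^1_0=\omega^2_{i_k}\cdots\omega^2_{i_1}\omega^2_0$$

for some $k\ge0$ and indices $i_1,\dots,i_k$. Solvability is recursively enumerable and undecidable [18, Sec. 5.2]. We have reversed the words and used a fixed-length binary encoding of the alphabet.

Consider a machine with configurations $(q,w^1,w^2)$, where $q\in\{1,2,3\}$ and $w^1,w^2$ are words over $\{0,1,\#\}$. It starts in $(1,\omega_0^1\#,\omega_0^2\#)$ and has two kinds of moves.

- In state 1, it may choose $i$, prepend $\omega_i^l$ to $w^l$ for $l=1,2$, and stay in state 1.
- In state 1 or 2, it may delete a common first letter $a$ of both words. It then enters state 2 if $a\ne\#$, and state 3 otherwise.

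State 3 is reachable exactly when the instance is solvable. In a reachable configuration, both words are empty if $q=3$, and both are nonempty otherwise.

The states that have not yet reached the target will represent a configuration. Each word is stored as nested pairs of intervals, and its letters are the ratios of consecutive sizes. The disturbance translates this set to the address of an instruction, where $F$ executes it. An invalid disturbance, or a wrong guess of a letter, recreates the initial configuration.

We work with noise uniform on $[0,M]$ and rescale at the end.

**Constants and shapes.** Put

$$\kappa=10^{-8},\quad\sigma=\kappa^2,\quad\lambda_0=\tfrac1{200},\quad\lambda_1=\tfrac1{100},\quad\lambda_\#=\tfrac1{50},$$

$$E=[-2,-1]\cup[1,2],\quad I=[-\tfrac1{10},\tfrac1{10}],\quad W=[0,200].$$

For a word $w$, let $\lambda(w)$ be the product of the $\lambda_a$ over its letters. Let $C(w)$ be the union of the sets $\lambda(w')E$ over all prefixes $w'$ of $w$, including the empty one. Let $C^-(w)$ be the same union without $w'=w$.

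The two words are stored in *lanes* centered at $o_1=30$ and $o_2=90$. State $q$ is stored as

$$G_q=[120,130]\cup[130+10q,\,140+10q].$$

Let $\mathcal A$ be the finite set of maps $z\mapsto\alpha z+\beta$ with $\alpha,\beta\in(\kappa/100)\mathbb Z$ and $|\alpha-1|,|\beta|\le10^{-3}$. These maps will correct accumulated errors.

**Instructions.** We build $\mathcal D$ from finitely many disjoint, nondegenerate, compact rational intervals, called *pieces*, and prescribe a map $F_0$ that is affine on each. Let $S$ be a finite union of compact intervals. An *emitter of $S$* in an interval is a family of pieces in its interior, one for each component of $S$, each mapped by $F_0$ onto that component.

Each instruction has a source state $q$ and an address $c$. It owns the *zone* $c+G_q^\kappa$, and further zones and pieces as follows, for $l=1,2$.

- **Push $i$** has source 1. The intervals $c+o_l+[-4,4]$ are both zones and pieces, with
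$$F_0(c+o_l+z)=o_l+\lambda(\omega_i^l)z.$$
The interval $c+[124,126]$ holds an emitter of $G_1\cup\bigcup_l\big(o_l+C^-(\omega_i^l)\big)$.
- **Pop $(q,a,A_1,A_2)$**, with $q\in\{1,2\}$, $a\in\{0,1,\#\}$ and $A_l\in\mathcal A$, has source $q$. It has zones $c+o_l+(E^\kappa\cup I)$ and pieces $c+o_l+I$, with
$$F_0(c+o_l+z)=o_l+A_l(z/\lambda_a).$$
The interval $c+[124,126]$ holds an emitter of $G_2$ if $a\ne\#$, and of $G_3$ otherwise.
- **Stop** has source 3, zones $c+o_l+(E^\kappa\cup I)$, and no pieces.

Give the $K$ instructions the addresses $1000,2000,\dots,1000K$, and let $Z$ be the union of all zones. For a rational $\eta\in(0,1)$, put $M=\lceil1000(K+1)/\eta\rceil$.

In every grid cell $[j\kappa,(j+1)\kappa]\subseteq[0,M+200]$, $j\in\mathbb N$, that misses $Z$, place a *restart emitter*. This is an emitter of

$$R=G_1\cup\bigcup_l\big(o_l+C(\omega_0^l\#)\big).$$

Choose all emitters so that their total length is at most 1. Finally, add the piece $\mathcal X_0=[-2,-1]$, mapped onto $[1,199]$. Let $\mathcal D$ be the union of all pieces, and set

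$$\mathcal X=(-3,M+201),\qquad\mathcal X_r=\mathcal X\setminus\mathcal D.$$

The total length of $\mathcal D$ is at most $16K+2\le\eta M$.

**Admissible maps.** Put $\mu=\min_{i,l}\lambda(\omega_i^l\#)$ and $\delta=\sigma\mu/2$. Call $F\in C^2(\mathbb R)$ *admissible* if $\|F-F_0\|_{C^2(\mathcal D)}\le\delta$. Fix an admissible $F$.

Since $F(\mathcal D)\subseteq W$, no trajectory from $\mathcal D$ leaves $\mathcal X$ before reaching the target. Define

$$Y_k=\{F(\phi_x^\pi(k)):x\in\mathcal X_0,\ \tau(x,\pi)>k\},\qquad\Gamma_\theta(Y)=F\big((Y+\theta)\cap\mathcal D\big).$$

The map $\Gamma_\theta$ preserves inclusions, and

$$Y_k\subseteq W,\qquad Y_{k+1}=\Gamma_{\theta_k}(Y_k),\qquad T(\pi)\le k\iff Y_k=\emptyset.\tag{5}$$

A *copy* of $E$ or $G_q$ is a set obtained by moving each endpoint by at most $\sigma$. By the choice of $\delta$, an emitter produces under $F$ a copy of each prescribed $G_q$. For each prescribed $o_l+\lambda(w')E$, it produces $o_l+\lambda(w')E'$, with $E'$ a copy of $E$.

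Say that $\theta$ *restarts* $Y$ if $Y+\theta$ contains an entire restart emitter.

**Lemma 4 (Selection).** *Suppose $\theta\in[0,M]$ does not restart $Y\subseteq W$.*

1. *Every interval in $Y+\theta$ of length at least $2\kappa$ lies in $Z^{2\kappa}$.*
2. *If $Y$ contains a copy of $G_q$, then $\theta=c+e$, where $|e|\le4\kappa$ and $c$ is the address of an instruction with source $q$. In particular, $Y+\theta\supseteq c+[124,126]$.*

*Proof.* If such an interval had a point outside $Z^{2\kappa}$, a subinterval of length $2\kappa$ containing that point would miss $Z$. It would contain a whole grid cell, and hence a restart emitter. This proves 1.

The only components of $Z^{2\kappa}$ longer than 9 are those of the sets $c+G_{q(c)}^{3\kappa}$, where $q(c)$ is the source at address $c$. By 1, each of the numbers $\theta+120$ and $\theta+130+10q$ is therefore within $4\kappa$ of a number of the form $c+120$ or $c+130+10q(c)$. Two distinct numbers of these forms differ by $10+10q(c)$ if they share an address, and by at least 960 otherwise. This proves 2. ∎

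### C. Storing Words in Sets

A *chart* is a $C^2$ map $\varphi:[-3,3]\to\mathbb R$ with $\varphi'>0$. Let $|\varphi|$ be the length of its range, and let $\operatorname{dis}\varphi=\log(\max\varphi'/\min\varphi')$.

A *stack* for $w=a_1\cdots a_m$ with *scale* $\rho\in\{\frac14,\frac12,1,2,4\}$ consists of charts $\varphi_0,\dots,\varphi_m$ and copies $E_0,\dots,E_m$ of $E$ such that, on $[-3,3]$:

- **(S1)** for $j\ge1$, $\varphi_j=\varphi_{j-1}\circ\psi_j$ with $|\psi_j(t)-\lambda_{a_j}t|\le5\kappa\lambda_{a_j}$;
- **(S2)** for all $j$, $\operatorname{dis}\varphi_j\le\sigma(12+|\varphi_j|)$;
- **(S3)** $|\varphi_0(t)-\rho t|\le1/50$.

Its *body* is $\bigcup_j\varphi_j(E_j)$, and its *top* is $\varphi_0(E_0)$. It is *$r$-aligned* if $|\varphi_0(t)-t|\le r$ for all $t$. It is *fresh* if $\varphi_0$ is the identity and $\operatorname{dis}\varphi_j\le\sigma(12-2|\varphi_j|)$ for all $j$.

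By (S1), the ranges of the charts are nested. Thus $|\varphi_j|\le25$ and $\operatorname{dis}\varphi_j\le37\sigma$. For any chart $\varphi$ obeying these two bounds, let $\Lambda$ be its affine interpolant at $\pm3$. Integrating $|\varphi'-\Lambda'|\le\Lambda'\,(\exp(\operatorname{dis}\varphi)-1)$ gives

$$|\varphi(t)-\Lambda(t)|\le25\,(\exp(37\sigma)-1)\le\kappa/100.\tag{6}$$

For a push or pop at address $c$ and an offset $|e|\le4\kappa$, define the *lane map*

$$\Phi(z)=F(c+o_l+z+e)-o_l,$$

for those $z$ for which the argument lies in the lane piece. Admissibility gives $\mu/2\le\Phi'\le1/2$ for a push and $\Phi'\ge2$ for a pop. In both cases $|\Phi''/\Phi'|\le\sigma$, so

$$\operatorname{dis}(\Phi\circ\varphi)\le\operatorname{dis}\varphi+\sigma|\varphi|.\tag{7}$$

**Lemma 5 (Push).** *Consider Push $i$ with $|e|\le4\kappa$, and a fresh stack for $w$ in lane $l$. The image of its body under $\Phi$, together with the intervals emitted into that lane (in coordinates centered at $o_l$), is the body of a fresh stack for $\omega_i^lw$.*

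*Proof.* Write $\omega_i^l=b_1\cdots b_r$. All old charts take values in $[-3,3]$, where $\Phi$ is defined. Use the new charts $t\mapsto\lambda(b_1\cdots b_j)t$ for $0\le j<r$, followed by the charts $\Phi\circ\varphi_j$.

Condition (S1) needs checking only at the junction. There it follows from $\varphi_0(t)=t$ and

$$|\Phi(t)-\lambda(\omega_i^l)t|\le4\kappa\lambda(\omega_i^l)+\delta\le5\kappa\lambda(\omega_i^l).$$

The linear charts have zero distortion and ranges of length at most 6. For the others, (7) and $\Phi'\le1/2$ give

$$\operatorname{dis}(\Phi\circ\varphi_j)\le\sigma(12-|\varphi_j|)\le\sigma(12-2|\Phi\circ\varphi_j|).\qquad∎$$

**Lemma 6 (Test).** *Let $Y\subseteq W$ contain $o_l+S$, where $S$ is the body of a stack with scale $\rho$. Let $c$ be the address of a pop or of Stop, and let $|e|\le4\kappa$. If $c+e$ does not restart $Y$, then $\rho=1$ and the stack is $40\kappa$-aligned.*

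*Proof.* By (S3), the two intervals of the top lie in $[-9,9]$ and have length greater than $1/5$. By Lemma 4, they lie in $(E\cup I)^{7\kappa}$.

The top contains $\varphi_0(3/2)$, which is within $1/50$ of $3\rho/2$. For $\rho\ne1$, the number $3\rho/2\in\{\frac38,\frac34,3,6\}$ is at distance at least $1/4$ from $E\cup I$. Hence $\rho=1$, and the two intervals lie in $[-2,-1]^{7\kappa}$ and $[1,2]^{7\kappa}$, respectively.

Let $\alpha t+\beta$ be the interpolant of $\varphi_0$. Applying (6) at the four endpoints of $E_0$ gives

$$\alpha-|\beta|\ge1-8\kappa,\qquad2\alpha+|\beta|\le2+8\kappa.$$

Thus $|\alpha-1|,|\beta|\le8\kappa$, and (6) gives $|\varphi_0(t)-t|\le33\kappa$. ∎

**Lemma 7 (Pop).** *Consider a $40\kappa$-aligned stack for $bw$, where $b$ is a letter. Consider a pop with letter $a$, correction $A$ in this lane, and offset $|e|\le4\kappa$. Then $\Phi$ is defined on the ranges of the charts $\varphi_j$ with $j\ge1$, and $(\Phi\circ\varphi_j,E_j)_{j\ge1}$ is a stack for $w$ with scale $\lambda_b/\lambda_a$.*

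*If $a=b$, some $A\in\mathcal A$, depending only on the stack and $e$, makes the new stack $\kappa/2$-aligned.*

*Proof.* Alignment and (S1) give $|\varphi_1(t)+e-\lambda_bt|\le45\kappa$. So $\varphi_1+e$ takes values in $I$, and by nesting so does each $\varphi_j+e$ with $j\ge1$. Put $\rho=\lambda_b/\lambda_a$ and $\xi=(\varphi_1+e)/\lambda_a$. Then

$$|\xi(t)-\rho t|\le10^{-4},\qquad|A(\xi(t))-\xi(t)|\le0.014,\qquad|\Phi(\varphi_1(t))-A(\xi(t))|\le\delta.$$

This proves (S3). Condition (S1) is inherited. Condition (S2) follows from (7) and $|\Phi\circ\varphi_j|\ge2|\varphi_j|$.

Suppose $a=b$. Then $|\xi|\le7$ and $\operatorname{dis}\xi=\operatorname{dis}\varphi_1$, so (6) applies to $\xi$ and its interpolant $\Lambda$. The slope and intercept of $\Lambda^{-1}$ are within $2\cdot10^{-4}$ of 1 and 0. Choose $A\in\mathcal A$ whose coefficients are within $\kappa/100$ of those of $\Lambda^{-1}$. Then

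$$|A(\xi(t))-t|\le|A(\xi(t))-\Lambda^{-1}(\xi(t))|+|\Lambda^{-1}(\xi(t))-t|\le\tfrac{5\kappa}{100}+\tfrac{2\kappa}{100}.$$

Adding $\delta$ leaves the error below $\kappa/2$. ∎

### D. Undecidability of the Simultaneous Probability

A *picture* of $(q,w^1,w^2)$ is a set $G\cup(o_1+S_1)\cup(o_2+S_2)$, where $G$ is a copy of $G_q$ and $S_l$ is the body of a stack for $w^l$. If $q=1$, both stacks must be fresh. The image of any restart emitter is a picture of the initial configuration, with linear charts. So is $R^\delta$.

**Lemma 8.** *If the MPCP instance is unsolvable, then $T(\pi)=\infty$ for every $\pi$.*

*Proof.* Call $Y\subseteq W$ *alive* if it contains either a picture of a reachable configuration with both scales 1, or a picture with some scale different from 1. We show that if $Y$ is alive, then so is $\Gamma_\theta(Y)$ for every $\theta\in[0,M]$.

If $\theta$ restarts $Y$, then $\Gamma_\theta(Y)$ contains a picture of the initial configuration. Otherwise, Lemma 4 selects an instruction whose source is the state $q$ of the picture. Its emitter, if it has one, is covered by $Y+\theta$.

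If the instruction is a push, then $q=1$. The stacks are fresh, so both scales are 1 and the configuration is reachable. By Lemma 5, $\Gamma_\theta(Y)$ contains a picture of its successor.

If the instruction is a pop or Stop, Lemma 6 shows that both scales are 1 and both stacks are $40\kappa$-aligned. The configuration is therefore reachable, and unsolvability gives $q\ne3$. So the instruction is a pop with some letter $a$, and the two words have first letters $b_1,b_2$. By Lemma 7, $\Gamma_\theta(Y)$ contains a picture with scales $\lambda_{b_l}/\lambda_a$. If $b_1=b_2=a$, it is a picture of a reachable configuration with both scales 1. Otherwise, some scale differs from 1. In both cases $\Gamma_\theta(Y)$ is alive.

Finally, $Y_0\supseteq[2,198]$, which is longer than every component of $Z^{2\kappa}$. By Lemma 4, every $\theta_0$ restarts $Y_0$. Hence $Y_k$ is alive, and so nonempty, for all $k\ge1$. Apply (5). ∎

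**Lemma 9.** *If the MPCP instance is solvable, then $T<\infty$ almost surely.*

*Proof.* We construct a finite disturbance word that sends $W$ to $\emptyset$. Start with $\theta=500$. The only pieces meeting $W+500$ belong to restart emitters, so $\Gamma_{500}(W)\subseteq R^\delta$. By monotonicity, it suffices to continue from the picture $R^\delta$.

Follow a computation that reaches state 3, using the exact address of each instruction. At each pop, choose $A_1,A_2$ by Lemma 7. We claim that after each move the set is exactly a picture of the current configuration, with $\kappa/2$-aligned stacks.

Indeed, the translated picture lies in the zones of the chosen instruction, so it meets no restart emitter. The copy of $G_q$ covers that instruction's emitter and meets no other piece. In a push, both bodies lie in the lane pieces. In a pop, the tops lie in $c+o_l+E^\kappa\subseteq\mathcal X_r$ and disappear, while the rest of each body lies in its lane piece. Lemmas 5 and 7 now prove the claim.

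In state 3, both words are empty, so each body is just its top. The address of Stop then sends the picture to $\emptyset$.

Let $N$ be the length of this disturbance word. The words in $[0,M]^N$ that do not send $W$ to $\emptyset$ form the projection of a compact set, because $W$ and $\mathcal D$ are compact and $F$ is continuous. The remaining words thus form a nonempty relatively open set, which has positive probability. Almost surely, one of the independent consecutive blocks of $N$ disturbances lies in this set. Then $T<\infty$ by (5). ∎

**Theorem 4 (Simultaneous Verification Is Undecidable).** *From an MPCP instance and a rational $\eta\in(0,1)$, one can compute a scalar instance and a rational $\delta_0>0$ with the following properties. They hold for its polynomial $F$, and for every $C^2$ map within $\delta_0$ of $F$ in $C^2(\mathcal D)$.*

1. *For all $x\in\mathcal X$ and $k\in\mathbb N$, $\mathbb P_\pi(\tau(x,\pi)>k)\le\eta^k$. In particular, $\mathbb P_{\rm RA}=1$ on $\mathcal X$.*
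2. *If the MPCP instance is solvable, then $\mathbb P_{\rm SRA}=1$.*
3. *If it is unsolvable, then for every $\pi$ some $x\in\mathcal X_0$ has $\tau(x,\pi)=\infty$. In particular, $\mathbb P_{\rm SRA}=0$.*

*Proof.* The pieces and $F_0$ are computable from the input. Since the pieces are disjoint, $F_0$ has a smooth extension. Hence some rational polynomial $F$ is within $\delta/2$ of $F_0$ in $C^2(\mathcal D)$. This bound is decidable, so such an $F$ can be found by enumeration. Every $C^2$ map within $\delta/2$ of $F$ is admissible.

For an admissible map, the successor of any state of $\mathcal D$ is uniform on an interval of length $M$ inside $\mathcal X$. It lies in $\mathcal D$ with probability at most $\eta$, which proves 1. Claims 2 and 3 follow from Lemmas 1, 8 and 9.

Finally, divide states and disturbances by $M$, replacing $F(x)$ by $F(Mx)/M$, and take $\delta_0=\delta/(2M)$. ∎

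**Corollary 1.** *Fix rationals $0<\epsilon<\gamma_0<1$. The following hold even for scalar instances on which $\mathbb P_{\rm RA}=1$ throughout $\mathcal X$ and (3) is feasible with discount factor $\gamma_0$.*

1. *No algorithm approximates $\mathbb P_{\rm SRA}$ with error less than $1/2$.*
2. *No algorithm halts on every instance and returns a rational $\gamma\in(0,1)$ for which (4) is feasible, with some coding, whenever $\mathbb P_{\rm SRA}=1$.*
3. *No sound proof system with finite, algorithmically checkable certificates refutes (2) on every instance with $\mathbb P_{\rm SRA}=0$.*

*Proof.* Apply Theorem 4 with $\eta=1-\epsilon/\gamma_0$. Then $V_{\gamma_0}\ge\gamma_0(1-\eta)=\epsilon$ on $\mathcal X_0$, so (3) is feasible. An algorithm as in 1 would decide MPCP.

For 2, compute $N$ with $\gamma^N<\epsilon$. If the MPCP instance is solvable, Lemma 2 gives $\mathbb E_\pi[\gamma^T]\ge\epsilon$, so $T(\pi)\le N$ for some $\pi$. If it is unsolvable, there is no such $\pi$. The existence of such a $\pi$ is a first-order sentence over the reals, so MPCP would be decidable.

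For 3, enumerating certificates would make unsolvability recursively enumerable. Since solvability is recursively enumerable, MPCP would again be decidable. ∎

**Remark 2.** The degree of $F$, the number of target intervals and the radius $\delta_0$ depend on the MPCP instance. On all the constructed instances, any fixed countable sample of initial states succeeds simultaneously with probability one. The states that fail in the unsolvable case depend on the disturbance realization.

## V. Examples

The following system has a gap between (1) and (2), and (4) can be solved for it in closed form.

**Example 1.** Let $x_{k+1}=2x_k+\theta_k$, with $\theta_k=\pm1$ equally likely. Take $\mathcal X=(-4,4)$, $\mathcal X_r=\mathcal X\setminus[-1,1]$, and $\mathcal X_0=[-a,a]$ with $0<a\le1$.

The state $x^*=-\sum_{k\ge0}2^{-k-1}\theta_k$ is uniform on $[-1,1]$, and its trajectory stays in $[-1,1]$. The distance of any other trajectory from this one doubles at each step. Since $f([-1,1],\pm1)\subseteq\mathcal X$, every other initial state succeeds. Therefore

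$$\mathbb P_{\rm RA}=1\text{ on }\mathcal X_0,\qquad\mathbb P_{\rm SRA}=1-a.$$

Use the coding $\Theta_1=\{1\}$, $\Theta_2=\{-1\}$. For $\alpha>0$, put $\gamma=2^{-\alpha}$ and

$$v(x,s)=1_{\mathcal X}(x)\Big(\frac{|x-(2s-1)|}5\Big)^\alpha,\qquad u(s)=\Big(\frac{\max\{|2s-1|-a,\,0\}}5\Big)^\alpha.$$

For $\theta\in\Theta_i$, we have $f(x,\theta)-(2s-1)=2\big(x-(2L_i(s)-1)\big)$. Hence the third line of (4) holds with equality, and (4) is satisfied with

$$\epsilon=\int_0^1u(s)\,ds=\frac{(1-a)^{1+\alpha}}{(1+\alpha)\,5^\alpha}.$$

This tends to the exact value $1-a$ as $\alpha\to0$. For $a=0.1$ and $\alpha=0.01$, it certifies $\mathbb P_{\rm SRA}\ge0.875$ with $\gamma\approx0.993$.

## VI. Conclusion

We studied the probability that an entire compact initial set reaches a target safely under one disturbance realization. Under the regularity assumptions of [1] and a strict margin, it has a converse barrier certificate with one extra scalar variable. For scalar polynomial instances with additive uniform noise, the uniform probability is computable, whereas the simultaneous probability cannot be approximated and its discount factor has no computable bound.

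We leave open whether undecidability persists when the degree of $F$ is fixed or the target is a single interval.
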